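\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\head}[1]{\medskip\noindent{\small\bf #1}.}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\begin{document}

\begin{center}
{\LARGE\bf Eigenvector Overlap and the Conservatism of the Decoupled Robust $H_\infty$ Test for Multi-Agent Systems on Undirected Graphs}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.8cm

{\noindent\small{\bf Abstract}: This paper studies linear agents that share a nominal model, carry different norm-bounded parameter uncertainties, and are coupled by pinning control over a connected undirected graph. Li, Duan, Xie and Liu showed that quadratic stability of such a network decouples exactly into conditions on its eigenvalue modes. Their decoupled test for disturbance attenuation is only sufficient. We ask by what factor it can overestimate the attenuation level on a given graph, in the worst case over agents of all orders and over all gains. The answer is governed by the smallest overlap $\beta$ between two eigenspaces of the pinned Laplacian. Relative to the full network test with one scaling per agent, the factor is exactly $1/\bar\beta$, where $\bar\beta$ is a convex relaxation of $\beta$ that equals $\beta$ for simple spectra. Relative to the true quadratic attenuation level, which is NP-hard to compute, the factor lies between $1/\beta$ and $(1+\pi/2)/\beta$. Both results on the factor hold in continuous and in discrete time. In continuous time the test is conservative on every graph with at least two nodes, and $1+\pi/2$ cannot be replaced by a constant below $1+\sqrt2$. For a unit-weight path of $N$ agents pinned at one end with a fixed gain $d$, the factors stay bounded if $d\le2$ and grow like $N^{3/2}$ if $d>2$.\par}

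\section{Introduction}

Large networks of identical agents are usually analyzed by diagonalizing the Laplacian of the communication graph. The network then splits into systems of the size of one agent, one for each eigenvalue. This approach is used for formation stability in \cite{fax} and for $H_\infty$ synthesis in \cite{massioni}.

The splitting breaks down when the agents have different uncertain parameters, because the uncertainty couples the modes. Even so, Theorem 1 of Li, Duan, Xie and Liu \cite{li} shows that quadratic stability on an undirected graph is decided exactly by the modes. For disturbance attenuation, Theorem 3 of \cite{li} asks all modes to pass a scaled $H_\infty$ test with one common scaling, and only sufficiency is proved. The question of this paper is how far that test is from necessary, and which feature of the graph decides it.

Several earlier works bear on the question. For robust stability, the reduction of heterogeneous to homogeneous uncertainty is established in \cite{hara} for interconnections that are diagonally similar to normal matrices, and robust instability is treated in \cite{hara2}. Symmetry is used to simplify control problems in \cite{hovd,cogill}. The averaging argument behind such reductions shows that equal scalings suffice when a symmetry group acts transitively on the agents, which is impossible if some agents are pinned and others are not. The matrix cube theorems \cite{bn,bnr} compare quadratic certificates with scaled ones. They keep one scaling per uncertainty block and measure the loss in the size of the uncertainty, so they do not by themselves bound the loss in attenuation level at a fixed size. In \cite{peng} it is shown that the Laplacian spectrum can be insufficient for certifying stability with heterogeneous nodes, since it omits the alignment between modes and nodes. We know of no earlier converse to Theorem 3 of \cite{li} for general undirected graphs.

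This paper gives such a converse at the same uncertainty size, with matching examples on every graph. The relevant quantity is the overlap $\sum_k|\phi_k||\psi_k|$ of unit eigenvectors $\phi,\psi$. It yields the exact worst-case cost of using a common scaling (Theorem 1). It also yields the worst-case gap to the true quadratic level within the absolute constant $1+\pi/2$ (Theorem 2), although computing that level is NP-hard (Theorem 3). The upper bounds hold for all agents. The examples for the lower bounds use agents whose order grows with the number of eigenvalues.

Section 2 defines the overlap invariants. Sections 3 and 4 treat continuous- and discrete-time agents. Section 5 evaluates the invariants on several graphs, including platoons, and Section 6 concludes.

\section{Graph Theory and Notation}

The Euclidean and spectral norms are written $\|\cdot\|$, and $\otimes$ is the Kronecker product. Agents are indexed by $k$ and modes by $i,j$. Let $\mathcal{L}$ be the Laplacian of a graph $\mathcal{G}$ on $N$ nodes, and let $L=\mathcal{L}+\mathrm{diag}(d_1,\dots,d_N)$ with pinning gains $d_k\ge0$.

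\head{Assumption 1} The graph is undirected and connected, $N\ge2$, and some $d_k$ is positive. Pinning all agents is allowed.

\medskip
Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $L$, with eigenspaces $V_i$ and orthogonal projections $\Pi_i$. By the Perron--Frobenius theorem, $\lambda_1$ is simple and has a positive eigenvector. Define
\begin{align}
\beta_{ij}&=\max\Big\{\sum_k|\phi_k||\psi_k|:\ \phi\in V_i,\ \psi\in V_j,\ \|\phi\|=\|\psi\|=1\Big\}=\max_\Sigma\|\Pi_j\Sigma\Pi_i\|,\label{beta}\\
\bar\beta_{ij}&=\inf_S\big(\|\Pi_iS\Pi_i\|\,\|\Pi_jS^{-1}\Pi_j\|\big)^{1/2},\label{barbeta}
\end{align}
where $\Sigma$ ranges over real diagonal matrices with $\|\Sigma\|\le1$ and $S=\mathrm{diag}(s_1,\dots,s_N)>0$. Put
$$\beta=\min_{i\ne j}\beta_{ij},\qquad \bar\beta=\min_{i\ne j}\bar\beta_{ij}.$$

\head{Lemma 1} We have $\bar\beta_{ij}=\max\sum_k\sqrt{X_{kk}Y_{kk}}$, the maximum being over matrices $X,Y\ge0$ of trace one with ranges in $V_i$ and $V_j$, respectively. Moreover $\frac2\pi\bar\beta_{ij}\le\beta_{ij}\le\bar\beta_{ij}\le1$, and $\beta_{ij}=\bar\beta_{ij}$ if $\lambda_i$ and $\lambda_j$ are simple.

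\head{Proof} Optimizing over scalar multiples of $S$ gives
$$\bar\beta_{ij}=\inf_S\max_{X,Y}\tfrac12\sum_k(s_kX_{kk}+s_k^{-1}Y_{kk}).$$
The sum is convex in $S$ and linear in $(X,Y)$, which ranges over a compact convex set. The minimax theorem gives the formula. Matrices of rank one give $\beta_{ij}\le\bar\beta_{ij}$, with equality for simple eigenvalues, and $S=I$ gives $\bar\beta_{ij}\le1$. Finally, if $\phi,\psi$ are independent centered Gaussian vectors with covariances $X,Y$, then
$\frac2\pi\sum_k\sqrt{X_{kk}Y_{kk}}=\mathbf{E}\sum_k|\phi_k||\psi_k|\le\beta_{ij}\,\mathbf{E}\|\phi\|\,\mathbf{E}\|\psi\|\le\beta_{ij}$. \eop

\section{Conservatism for Uncertain Continuous-Time Multi-Agent Systems}

\subsection{Three Attenuation Levels}

The agents and the controller of \cite{li} are
\begin{equation}\label{agent}
\dot x_k=(A+DF_kE)x_k+Bu_k+B_2w_k,\qquad z_k=Cx_k,\qquad u_k=cK\sum_lL_{kl}x_l .
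\end{equation}
The $F_k$ are real, possibly time-varying and unrelated to one another. We absorb the uncertainty bound into $D$, so that $\|F_k\|\le1$. Write $\cA=I\otimes A+cL\otimes BK$ and $A_i=A+c\lambda_iBK$.

Given $\gamma>0$ and $\cP>0$, associate with a network state $x\in\R^{Nn}$ the vectors $y=\cP x$, $q_k=Ex_k$, $r_k=D^Ty_k$ and the quadratic form
\begin{equation}\label{Psi}
\Psi(x)=-2y^T\cA x-\|(I\otimes C)x\|^2-\gamma^{-2}\|(I\otimes B_2^T)y\|^2 .
\end{equation}

\head{Definition 1} The \emph{quadratic level} $\gamma_q$ is the infimum of those $\gamma$ for which some $\cP>0$ satisfies
\begin{equation}\label{Q}
\Psi(x)>2\sum_k\|q_k\|\,\|r_k\|\qquad\text{for all }x\ne0 .
\end{equation}
The \emph{scaled level} $\gamma_s$ is the infimum of those $\gamma$ for which some $\cP>0$ and $s_1,\dots,s_N>0$ satisfy
\begin{equation}\label{S}
\Psi(x)>\sum_k\big(s_k\|q_k\|^2+s_k^{-1}\|r_k\|^2\big)\qquad\text{for all }x\ne0 .
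\end{equation}
Let $J_i(\gamma)$ be the set of $\epsilon>0$ for which some $P>0$ satisfies
\begin{equation}\label{R}
A_i^TP+PA_i+C^TC+\gamma^{-2}PB_2B_2^TP+\epsilon E^TE+\epsilon^{-1}PDD^TP<0 .
\end{equation}
The \emph{decoupled level} $\gamma_d$ is the infimum of those $\gamma$ for which $\bigcap_iJ_i(\gamma)\ne\emptyset$.

\medskip
The right side of \eqref{Q} is the maximum of $2\sum_kr_k^TF_kq_k$ over the uncertainties. Thus \eqref{Q} is quadratic stability with disturbance attenuation $\gamma$ as defined in \cite{li}, written for the inverse of the matrix used there. Likewise $\gamma_d$ is the best level certified by Theorem 3 of \cite{li}, with $P$ and $\epsilon$ inverted. The level $\gamma_s$ is the true worst-case $L_2$ gain when the $F_k$ may be arbitrary causal linear contractions \cite{mt,shamma}; this interpretation is not used in the proofs. Taking $\cP=\sum_i\Pi_i\otimes P_i$ with solutions $P_i$ of \eqref{R}, and $s_k=\epsilon$, shows that
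$$\gamma_q\le\gamma_s\le\gamma_d .$$

\head{Definition 2} For a given $L$, let $\chi_q$ and $\chi_s$ be the least constants such that $\gamma_d\le\chi_q\gamma_q$ and $\gamma_d\le\chi_s\gamma_s$ for all data $(A,B,B_2,C,D,E,K,c)$ of all dimensions. They are infinite if no such constant exists. We set $1/0=\infty$.

\subsection{The Cost of a Common Scaling}

By a Schur complement, \eqref{R} says that for all $(\xi,p,w)\ne0$,
\begin{equation}\label{diss}
2\xi^TP(A_i\xi+Dp+B_2w)+\epsilon(\|E\xi\|^2-\|p\|^2)+\|C\xi\|^2-\gamma^2\|w\|^2<0 .
\end{equation}
This is affine in $(P,\epsilon)$, so $J_i(\gamma)$ is an open interval. The first lemma converts the distance between these intervals into a loss of attenuation.

\head{Lemma 2} Let $\chi\ge1$. If every $J_i(\gamma)$ is nonempty and $\inf J_j(\gamma)\le\chi^2\sup J_i(\gamma)$ for all $i\ne j$, then $\gamma_d\le\chi\gamma$.

\head{Proof} Let $e_+=\max_j\inf J_j$ and $e_-=\min_i\sup J_i$. If $e_+<e_-$, the intervals have a common point. Otherwise $0<e_-\le e_+\le\chi^2e_-$, and for any $\rho>1$ each $J_i$ contains some $\epsilon_i\in(e_-/\rho,\rho e_+)$. Multiply \eqref{diss} by $t=\rho e_+/\epsilon_i\in[1,\rho^2\chi^2]$. The inequality persists when $t\|C\xi\|^2$ is lowered to $\|C\xi\|^2$ and $t\gamma^2$ is raised to $\rho^2\chi^2\gamma^2$. Hence $\rho e_+\in J_i(\rho\chi\gamma)$ for all $i$. Let $\rho\downarrow1$. \eop

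The matrix $\cP$ need not respect the modes, but it can be restricted to a mode in two ways. For a unit vector $\phi\in V_i$, let
$$\cX_\phi=\{x:\ x\in\phi\otimes\R^n\},\quad \cY_\phi=\{x:\ \cP x\in\phi\otimes\R^n\},\quad \hat q=\sum_k\phi_kq_k,\quad\hat r=\sum_k\phi_kr_k .$$
Then $q_k=\phi_k\hat q$ on $\cX_\phi$, and $r_k=\phi_k\hat r$ on $\cY_\phi$. Hats always refer to the eigenvector that defines the subspace in use.

\head{Lemma 3} Let $\epsilon>0$, and suppose that
\begin{equation}\label{hat}
\Psi(x)>\epsilon\|\hat q\|^2+\epsilon^{-1}\|\hat r\|^2
\end{equation}
holds for all nonzero $x\in\cX_\phi$, or for all nonzero $x\in\cY_\phi$. Then $\epsilon\in J_i(\gamma)$.

\head{Proof} Put $U=\phi\otimes I_n$, $\xi=U^Tx$ and $\eta=U^Ty$. On either subspace, $x\mapsto\xi$ is a bijection onto $\R^n$ and $\eta=P\xi$, where $P=U^T\cP U$ on $\cX_\phi$ and $P=(U^T\cP^{-1}U)^{-1}$ on $\cY_\phi$. Since $L$ is symmetric, both $\cA U=UA_i$ and $U^T\cA=A_iU^T$ hold. So $y^T\cA x=\eta^TA_i\xi$ in both cases. Orthogonal projection does not increase norms, whence
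$$\Psi(x)\le-2\eta^TA_i\xi-\|C\xi\|^2-\gamma^{-2}\|B_2^T\eta\|^2 .$$
As $\hat q=E\xi$ and $\hat r=D^T\eta$, \eqref{hat} implies \eqref{R}. \eop

For lower bounds, write $p_k=F_kq_k$ and let
$G_i(s)=\left[\begin{smallmatrix}E\\C\end{smallmatrix}\right](sI-A_i)^{-1}[\,D\ \ B_2\,]$ be the transfer matrix of mode $i$ from $(p,w)$ to $(q,z)$. That of the nominal network is $\sum_i\Pi_i\otimes G_i$. Evaluating \eqref{diss} at an equilibrium shows that $\epsilon\in J_i(\gamma)$ implies
\begin{equation}\label{static}
\epsilon(\|q\|^2-\|p\|^2)+\|z\|^2\le\gamma^2\|w\|^2\qquad\text{whenever }(q,z)=G_i(0)(p,w).
\end{equation}
In the constructions below, $p_k,q_k,w_k,z_k$ are scalars.

\head{Lemma 4} Let $H_1,\dots,H_m$ be stable, strictly proper, real rational $2\times2$ matrices. For each $\tau>0$ there are data with $\cA$ Hurwitz and $G_i(s)=H_i(s)/(1+\tau s)^m$ for all $i$. In particular $G_i(0)=H_i(0)$, and $\|G_i-H_i\|_\infty\to0$ as $\tau\to0$.

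\head{Proof} Let $\lambda$ be a parameter. For each $i$, send $(p,w)$ through a chain of $m$ lags $1/(1+\tau s)$, with the $m-1$ gains $(\lambda-\lambda_j)/(\lambda_i-\lambda_j)$, $j\ne i$, placed between consecutive lags. Feed the result to a minimal realization of $H_i$, and add the $m$ outputs. The input and output matrices do not depend on $\lambda$. The state matrix has the form $A+\lambda K$ and is block triangular with fixed Hurwitz diagonal blocks. Take $B=I$ and $c=1$. At $\lambda=\lambda_i$ only the $i$-th branch transmits. Convergence follows from strict properness. \eop

\head{Theorem 1} Under Assumption 1, $\chi_s=1/\bar\beta$.

\head{Proof} (Upper bound) Suppose \eqref{S} holds, and let $\phi\in V_i$ be a unit vector. On $\cX_\phi$,
$$\sum_ks_k\|q_k\|^2=(\phi^TS\phi)\|\hat q\|^2,\qquad \sum_ks_k^{-1}\|r_k\|^2\ge\frac{\|\hat r\|^2}{\phi^TS\phi},$$
the second by the Cauchy--Schwarz inequality. Lemma 3 gives $\phi^TS\phi\in J_i(\gamma)$. The same argument on $\cY_\psi$, with $q$ and $r$ exchanged, gives $1/(\psi^TS^{-1}\psi)\in J_j(\gamma)$ for every unit $\psi\in V_j$. Optimizing over $\phi$ and $\psi$,
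$$\frac{\inf J_j(\gamma)}{\sup J_i(\gamma)}\le\frac1{\|\Pi_iS\Pi_i\|\,\|\Pi_jS^{-1}\Pi_j\|}\le\frac1{\bar\beta^2},$$
and Lemma 2 applies.

(Lower bound) Fix $i\ne j$ and let $h(s)=1/(1+s)$. Apply Lemma 4 to the target network
\begin{equation}\label{exA}
q=h\,\Pi_iw,\qquad z=h\,\Pi_jp .
\end{equation}
By \eqref{static}, mode $i$ forces $\epsilon\le\gamma^2$ and mode $j$ forces $\epsilon\ge1$. Thus $\gamma_d\ge1$. If $\gamma>\bar\beta_{ij}$, there is an $S$ with $\|S^{1/2}\Pi_i\|<\gamma$ and $\|\Pi_jS^{-1/2}\|<1$. The transfer matrix from $(S^{1/2}p,\gamma w)$ to $(S^{1/2}q,z)$ is then block antidiagonal with $H_\infty$ norm below one, and the Bounded Real Lemma gives \eqref{S}. Hence $\gamma_s\le\bar\beta_{ij}$. \eop

\head{Remark 1} In \eqref{exA} the disturbance reaches the output only if the uncertainty carries it from one mode to another. Equal uncertainties cannot do so. This is why the necessity proof for stability in \cite{li}, which takes all $F_k$ equal, does not extend to attenuation. For simple eigenvalues, the value $\sum_k|\phi_k||\psi_k|$ in this example is the known structured singular value of a rank-one matrix \cite{chen}. Theorem 1 says that no dynamics do worse, however close to instability they are.

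\head{Corollary 1} Suppose that Assumption 1 holds. If $\mathcal{G}$ is walk-regular and all $d_k$ are equal, then $\gamma_d=\gamma_s$ for all data. If $L$ has simple spectrum, then $\gamma_d=\gamma_s$ for all data if and only if $L$ has an eigenbasis with entries $\pm1$, and this forces all $d_k$ to be equal.

\head{Proof} Walk-regular means that every power of the adjacency matrix has constant diagonal \cite{godsil}. Such a graph is regular, so each $\Pi_i$ is a polynomial in the adjacency matrix and has constant diagonal. Take $X=\Pi_i/\mathrm{tr}\,\Pi_i$ and $Y=\Pi_j/\mathrm{tr}\,\Pi_j$ in Lemma 1. For simple spectrum, $\bar\beta=1$ means that all unit eigenvectors have the same entrywise moduli. The rows of an orthogonal matrix are unit vectors, so these moduli equal $N^{-1/2}$. The positive eigenvector is then constant, and so are the row sums $d_k$ of $L$. \eop

\subsection{The Gap to the Quadratic Level}

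Condition \eqref{Q} supplies no scalings $s_k$, and the preceding proof does not apply to it. We use instead the following form of Petersen's lemma, and an inequality that compares two different states.

\head{Lemma 5 \cite{petersen}} Let $\Psi$ be a quadratic form and $\hat q,\hat r$ linear maps on a finite-dimensional real space. If $\Psi>2\|\hat q\|\|\hat r\|$ away from the origin, then \eqref{hat} holds away from the origin for some $\epsilon>0$.

\head{Lemma 6} If \eqref{Q} holds and $\Psi(x)=\Psi(x')=1$, then $2\sum_k\|q_k(x)\|\,\|r_k(x')\|\le1+\pi/2$.

\head{Proof} Choose unit vectors $e_k,f_k$ such that $a_k=e_k^Tq_k(x)$ equals $\|q_k(x)\|$ and $b_k'=f_k^Tr_k(x')$ equals $\|r_k(x')\|$. Put $a_k'=e_k^Tq_k(x')$, $b_k=f_k^Tr_k(x)$ and
$$g_k(\theta)=2(a_k\cos\theta+a_k'\sin\theta)(b_k\cos\theta+b_k'\sin\theta).$$
By \eqref{Q}, $\sum_k|g_k(\theta)|\le\Psi(x\cos\theta+x'\sin\theta)$. The values of the right side at $\theta$ and $\theta+\pi/2$ add up to $2$. Forming $\frac12(g_k(\theta)-g_k(\theta+\pi/2))$, we obtain
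$$\sum_k\big|(a_kb_k-a_k'b_k')\cos2\theta+(a_kb_k'+a_k'b_k)\sin2\theta\big|\le1\qquad\text{for all }\theta .$$
At $\theta=\pi/4$ this gives $\sum_k|a_kb_k'+a_k'b_k|\le1$. The $k$-th sinusoid has amplitude $(a_k^2+a_k'^2)^{1/2}(b_k^2+b_k'^2)^{1/2}\ge|a_kb_k'-a_k'b_k|$. Averaging over $\theta$ therefore gives $\sum_k|a_kb_k'-a_k'b_k|\le\pi/2$. Add the two bounds. \eop

The averaging step is the source of the constant $\pi/2$ in \cite{bn} as well. Here it is applied only to the term that links two modes, so none of the stability margin is given up.

The next lemma is a version of the standard full-block multiplier argument \cite{scherer}. Real quadratic forms are extended to complex vectors as Hermitian forms, and real subspaces are complexified.

\head{Lemma 7} Let the $H_i$ be as in Lemma 4, with entries from $p$ to $q$ of $H_\infty$ norm below one. Let $\cQ\subseteq\R^N$ be a subspace, and let $\Theta(p,q)$ be a quadratic form that is nonnegative for real $p,q$ with $q\in\cQ$ and $|p_k|\le|q_k|$ for all $k$. Suppose that at every frequency, all responses of $\sum_i\Pi_i\otimes H_i$ satisfy
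\begin{equation}\label{fdi}
q\in\cQ,\qquad\Theta(p,q)+\|z\|^2\le\gamma_0^2\|w\|^2 ,
\end{equation}
where $\gamma_0\ge0$. Let $\gamma>\gamma_0$. Then $\gamma_q\le\gamma$ for every network with $\cA$ Hurwitz, responses $q\in\cQ$, and $\max_i\|G_i-H_i\|_\infty$ sufficiently small.

\head{Proof} For $\rho>1$ close to $1$, the form $\Theta_0=\rho^2\|q\|^2-\|p\|^2$ is at most $-c_1\|p\|^2+c_2\|w\|^2$ on all responses, with constants $c_1,c_2>0$. It is positive at the nonzero points of the cone $\{|p_k|\le|q_k|\text{ for all }k\}$. Take $\nu>0$ with $\nu c_2<\gamma^2-\gamma_0^2$. By compactness, for large $\kappa$ the form $\Theta'=\Theta+\nu\Theta_0+\kappa\,\mathrm{dist}(q,\cQ)^2$ is nonnegative on that cone. On the responses, $\Theta'+\|z\|^2-\gamma^2\|w\|^2$ is negative definite in $(p,w)$, uniformly in the frequency. This persists for the nearby networks in the statement.

By the strict Kalman--Yakubovich--Popov lemma \cite{rantzer}, such a frequency inequality with $\cA$ Hurwitz yields a symmetric $\cP$ with
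$$2x^T\cP\big(\cA x+(I\otimes D)p+(I\otimes B_2)w\big)+\Theta'(p,q)+\|z\|^2-\gamma^2\|w\|^2<0$$
for all $(x,p,w)\ne0$. Setting $p=w=0$ shows that $\cP>0$. Dropping $\Theta'$ on the cone and maximizing over $p$ and $w$ gives \eqref{Q}. \eop

\head{Theorem 2} Under Assumption 1, the following hold.
\begin{itemize}
\item[1)] $1/\beta\le\chi_q\le(1+\pi/2)/\beta$.
\item[2)] $\chi_q\ge(1-\min_k\phi_k^2)^{-1/2}>1$, where $\phi$ is the positive unit eigenvector of $L$.
\item[3)] If $\beta=1$, then $\chi_q\le1+\sqrt2$. Equality holds if, in addition, some eigenvalue other than $\lambda_1$ is simple.
\end{itemize}

\head{Proof} (Upper bounds) Suppose \eqref{Q} holds, so that $\Psi$ is positive definite. Let $\phi\in V_i$ be any unit vector and let $\mathcal{Z}$ be $\cX_\phi$ or $\cY_\phi$. We claim that $J_i(\gamma)$ is nonempty and that
\begin{equation}\label{ends}
\frac1{\sup J_i(\gamma)}\le a(\mathcal{Z}):=\max_{x\in\mathcal{Z},\,\Psi=1}2\|\hat q\|^2,\qquad
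\inf J_i(\gamma)\le b(\mathcal{Z}):=\max_{x\in\mathcal{Z},\,\Psi=1}2\|\hat r\|^2 .
\end{equation}
On $\mathcal{Z}$ the triangle inequality gives $\sum_k\|q_k\|\|r_k\|\ge\|\hat q\|\|\hat r\|$. By Lemma 5, \eqref{hat} holds on $\mathcal{Z}$ for some $\epsilon_0$. It then holds for every $\epsilon\ge\epsilon_0$ with $\epsilon\,a(\mathcal{Z})<1$. Indeed, if $\epsilon\|\hat q\|\ge\|\hat r\|$, its right side is at most $2\epsilon\|\hat q\|^2<\Psi$. Otherwise $t\|\hat q\|^2+t^{-1}\|\hat r\|^2$ decreases for $t\in[\epsilon_0,\epsilon]$. Lemma 3 now gives nonemptiness and the first bound. The second follows by exchanging $\hat q$ with $\hat r$ and $\epsilon$ with $1/\epsilon$.

For 1), let $\phi\in V_i$ and $\psi\in V_j$ attain $\beta_{ij}$. Let $x$ attain $a=a(\cX_\phi)$ and let $x'$ attain $b=b(\cY_\psi)$. Then $2\|q_k(x)\|\|r_k(x')\|=\sqrt{ab}\,|\phi_k||\psi_k|$, and Lemma 6 gives $\beta_{ij}\sqrt{ab}\le1+\pi/2$. Since $\inf J_j/\sup J_i\le ab$ by \eqref{ends}, Lemma 2 gives the upper bound.

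For 3), we have $\psi_k=\sigma_k\phi_k$ with signs $\sigma_k$. Keep $x$, but now let $x'$ attain $b=b(\cX_\psi)$, and mark its quantities by primes. For $\|F\|\le1$, the quadratic form $2\sum_k\sigma_kr_k^TFq_k$ is bounded by $\Psi$ in absolute value. Its symmetric bilinear form at $(x,x')$ is therefore at most one, that is,
$$\hat r'^TF\hat q+\hat r^TF\hat q'\le1 .$$
Assume $t=\sqrt{ab}>0$, and choose $F$ so that the first term is $\|\hat r'\|\|\hat q\|=t/2$. Both $\|\hat q\|\|\hat r\|$ and $\|\hat q'\|\|\hat r'\|$ are at most $1/2$, so $\|\hat r\|\|\hat q'\|\le1/(2t)$. Thus $t-1/t\le2$, which means $t\le1+\sqrt2$. Apply \eqref{ends} and Lemma 2.

(Lower bounds) In each case we realize a target network by Lemma 4 and let $\tau\to0$. Then \eqref{static} bounds $\gamma_d$ from below, and Lemma 7 gives $\limsup\gamma_q\le\gamma_0$.

For 1), use \eqref{exA}, for which $\gamma_d\ge1$. By \eqref{beta}, Lemma 7 applies with $\cQ=V_i$, $\Theta=\beta_{ij}^2\|q\|^2-\|\Pi_jp\|^2$ and $\gamma_0=\beta_{ij}$.

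For 2), let $\phi$ be the positive unit eigenvector, $\mu=\min_k\phi_k^2$ and $0<\alpha<1$. Take
$$q=\alpha h\,\Pi_1p+h(I-\Pi_1)w,\qquad z=h\,\Pi_1p .$$
Mode $1$ forces $\epsilon\ge1/(1-\alpha^2)$ and the other modes force $\epsilon\le\gamma^2$, so $\gamma_d^2\ge1/(1-\alpha^2)$. Write $q_\phi=\phi^Tq$, $p_\phi=\phi^Tp$, $q_\perp=(I-\Pi_1)q$, and set
$$\Theta=2q_\phi(q_\phi-p_\phi)+(1-\mu)\|q_\perp\|^2,\qquad\cQ=\R^N .$$
As $\Theta$ is affine in $p$, it suffices to check its sign when $p=\Sigma q$ with $\Sigma$ a diagonal sign matrix. Let $t$ be the sum of $\phi_k^2$ over the negative signs. Then $\phi^T\Sigma\phi=1-2t$ and $\|(I-\Pi_1)\Sigma\phi\|^2=4t(1-t)$, so
$$\Theta\ge4tq_\phi^2-4\sqrt{t(1-t)}\,|q_\phi|\,\|q_\perp\|+(1-\mu)\|q_\perp\|^2\ge0,$$
because $t=0$ or $t\ge\mu$. On the imaginary axis $\mathrm{Re}\,h=|h|^2$. Hence $\Theta\le-2\alpha(1-\alpha)\|z\|^2+(1-\mu)\|w\|^2$ on all responses. After rescaling $\Theta$, \eqref{fdi} holds with $\gamma_0^2=(1-\mu)/(2\alpha(1-\alpha))$. Therefore $\chi_q^2\ge2\alpha/((1+\alpha)(1-\mu))$. Let $\alpha\uparrow1$.

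For 3), keep $\phi$, and let $\lambda_j$, $j\ne1$, be simple with unit eigenvector $\psi$. Since $\beta=1$, $|\psi_k|=\phi_k$. Take
$$q=\alpha h\,\Pi_1p+\alpha h\,\Pi_j(w-p),\qquad z=h\,\Pi_1p .$$
Mode $1$ forces $\epsilon\ge1/(1-\alpha^2)$. Mode $j$ forces $\gamma^2\ge\epsilon\max_p(\alpha^2(1-p)^2-p^2)=\epsilon\alpha^2/(1-\alpha^2)$. So $\gamma_d\ge\alpha/(1-\alpha^2)$. With $\rho=1+\sqrt2$, set
$$\Theta=2\rho^2q_\phi(q_\phi-p_\phi)+2q_\psi(q_\psi+p_\psi),\qquad\cQ=V_1\oplus V_j .$$
If $q\in\cQ$ and $p=\Sigma q$ with $\Sigma$ a diagonal contraction, then $p_\phi=t_1q_\phi+t_2q_\psi$ and $p_\psi=t_2q_\phi+t_1q_\psi$, where $t_1=\phi^T\Sigma\phi$ and $t_2=\phi^T\Sigma\psi$. Also $|t_1\pm t_2|\le\sum_k(\phi_k^2\pm\phi_k\psi_k)=1$. At the four corners $(\pm1,0)$, $(0,\pm1)$ of this square, $\Theta$ takes the values $4q_\psi^2$, $4\rho^2q_\phi^2$ and $2(\rho q_\phi\mp q_\psi)^2$, since $\rho^2-1=2\rho$. So $\Theta\ge0$. On the responses,
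\begin{align*}
\Theta&=-2\alpha(1-\alpha)\rho^2\|z\|^2-\frac{2(1-\alpha)}\alpha|q_\psi|^2+2\,\mathrm{Re}(\bar q_\psi\,\psi^Tw)\\
&\le-2\alpha(1-\alpha)\rho^2\|z\|^2+\frac\alpha{2(1-\alpha)}\|w\|^2 .
\end{align*}
After rescaling, \eqref{fdi} holds with $\gamma_0=1/(2\rho(1-\alpha))$. Therefore $\chi_q\ge2\alpha\rho/(1+\alpha)$. Let $\alpha\uparrow1$. \eop

\head{Remark 2} By Theorems 1 and 2 and Lemma 1, $\chi_s$ and $\chi_q$ are infinite exactly when two eigenspaces of $L$ are supported on disjoint sets of agents. Hypercubes with equal pinning gains, including the two-node graph, have an eigenbasis with entries $\pm1$ and a simple largest eigenvalue. For them $\chi_s=1$ and $\chi_q=1+\sqrt2$. The best constant in the upper bound of 1) thus lies between $1+\sqrt2\approx2.414$ and $1+\pi/2\approx2.571$. We have not determined it.

\head{Remark 3} These results concern the certification of a given controller. They do not show a loss in Algorithm 2 of \cite{li}, which is free to use high gain. Indeed, \eqref{Q} makes $J_1(\gamma)$ nonempty, and completing the square in \eqref{R} shows that the LMI of that algorithm is feasible at the same $\gamma$.

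\medskip
Robustness problems with interval uncertainty are NP-hard in general \cite{nem}. In the present networks quadratic stability escapes this hardness, by Theorem 1 of \cite{li}. Attenuation does not.

\head{Theorem 3} Given rational data, a rational $\gamma$ and a graph satisfying Assumption 1, it is NP-hard to decide whether $\gamma_q>\gamma$. This holds even for scalar $F_k$ and $d_1=\dots=d_N=1$.

\head{Proof} We reduce from the maximum cut problem on a connected simple graph. Let $L=\mathcal{L}+I$ and $\ell=4N^4$. Dividing the characteristic polynomial of $L$ by $\lambda-1$ and normalizing gives a rational polynomial $f$ with $f(L)=\Pi_1=\mathbf{1}\mathbf{1}^T/N$. Let $g(L)$ be the Taylor polynomial of $\sqrt{1-t}$ of degree $\ell$, evaluated at $I-\mathcal{L}/N$, whose spectrum lies in $[0,1]$. On $[0,1]$ that polynomial takes values in $[0,1]$ and has error at most $\binom{2\ell}{\ell}4^{-\ell}\le\ell^{-1/2}$. So $\|g(L)^2-\mathcal{L}/N\|\le N^{-2}$.

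Using one chain of $\ell+1$ lags $h$ for each monomial, with inner gains $\lambda$ or $1$, we construct in polynomial time data with $\cA$ Hurwitz and
$$q=h^{\ell+1}f(L)w,\qquad z=h^{\ell+1}g(L)p .$$
Let $\gamma_0=N^{-1/2}\max_{\sigma\in\{\pm1\}^N}\|g(L)\sigma\|$. The static gain for constant $F_k=\sigma_k$ gives $\gamma_q\ge\gamma_0$. Lemma 7 with $\cQ=V_1$ and $\Theta=\gamma_0^2\|q\|^2-\|g(L)p\|^2$ gives $\gamma_q\le\gamma_0$. Since $\sigma^T\mathcal{L}\sigma$ is four times the size of the cut defined by $\sigma$, we get $|N^2\gamma_q^2-4\,\mathrm{maxcut}(\mathcal{G})|\le1$. Comparing $\gamma_q$ with a suitable rational number thus decides whether the maximum cut reaches a given size. \eop

\section{Conservatism for Uncertain Discrete-Time Multi-Agent Systems}

Now replace $\dot x_k$ in \eqref{agent} by the next state $x_k^+$. Following \cite{li}, take $c=1$ and $L=I-W+\mathrm{diag}(d_1,\dots,d_N)$, where $W$ is a symmetric doubly stochastic matrix whose positive off-diagonal entries correspond to the edges of $\mathcal{G}$. Define $\beta$ and $\bar\beta$ from this $L$.

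Quadratic attenuation $\gamma$ means that some $\cP>0$ satisfies $x^{+T}\cP x^+-x^T\cP x+\|z\|^2<\gamma^2\|w\|^2$ for all uncertainties and all $(x,w)\ne0$. By Schur complements this is \eqref{Q}, with $x$ and $y$ now independent variables, $(x,y)\ne0$, and
$$\Psi(x,y)=x^T\cP x+y^T\cP^{-1}y-2y^T\cA x-\|(I\otimes C)x\|^2-\gamma^{-2}\|(I\otimes B_2^T)y\|^2 .$$
Define $\gamma_s$ by \eqref{S} with this form. Define $J_i(\gamma)$ by \eqref{diss} with its first term replaced by $\xi^{+T}P\xi^+-\xi^TP\xi$, where $\xi^+=A_i\xi+Dp+B_2w$. Then $\gamma_d$ is the best level certified by the first part of Theorem 6 of \cite{li}.

\head{Theorem 4} Under Assumption 1, the discrete-time factors satisfy $\chi_s=1/\bar\beta$ and $1/\beta\le\chi_q\le(1+\pi/2)/\beta$.

\head{Proof} Lemma 2 is unchanged. In Lemma 3 use the subspaces of pairs $(x,y)$
$$\cX_\phi=\{(U\xi,\cP U\zeta):\xi,\zeta\in\R^n\},\qquad\cY_\phi=\{(\cP^{-1}U\zeta,U\eta):\zeta,\eta\in\R^n\},$$
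with the same two matrices $P$ as before. On each, $(\xi,\eta)=(U^Tx,U^Ty)$ are coordinates, and
$$x^T\cP x=\xi^TP\xi,\qquad y^T\cP^{-1}y=\eta^TP^{-1}\eta,\qquad y^T\cA x=\eta^TA_i\xi .$$
Thus \eqref{hat} implies
$$\xi^TP\xi+\eta^TP^{-1}\eta-2\eta^TA_i\xi-\|C\xi\|^2-\gamma^{-2}\|B_2^T\eta\|^2>\epsilon\|E\xi\|^2+\epsilon^{-1}\|D^T\eta\|^2,$$
which is the Schur complement form of the inequality defining $J_i(\gamma)$. We still have $q_k=\phi_k\hat q$ on $\cX_\phi$ and $r_k=\phi_k\hat r$ on $\cY_\phi$. The proofs of the upper bounds use nothing else about the dynamics.

For the lower bounds, replace $h$ in \eqref{exA} and every lag in Lemma 4 by a unit delay. Then $\cA$ is nilpotent, and $q$ and $z$ are delayed copies of $\Pi_iw$ and $\Pi_jp$. Constant inputs give $\gamma_d\ge1$. The same $S$ and $\Theta$ as before satisfy the required inequalities on the unit circle for this network itself, so no limit is needed. The discrete-time Bounded Real and Kalman--Yakubovich--Popov lemmas \cite{rantzer} give $\gamma_s\le\bar\beta_{ij}$ and, as in Lemma 7, $\gamma_q\le\beta_{ij}$. \eop

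\section{Examples}

This section evaluates the overlap for three topologies, with continuous-time agents.

\head{Example 1} Take a ring of four agents, with agents $1$ and $3$ pinned by the same gain $d>0$. The vectors $(1,0,-1,0)^T$ and $(0,1,0,-1)^T$ are eigenvectors for $2+d$ and $2$. These eigenvalues are simple, since the other two solve $(2+d-\lambda)(2-\lambda)=4$. Hence $\beta=0$. For the agents realizing \eqref{exA}, the disturbance never reaches the output, whatever the uncertainty. Yet the decoupled test certifies no level below one.

\head{Example 2} The six-node graph of \cite{li} has edges $12,13,14,15,23,36,45,56$, and in the first example there only node $1$ is pinned, with $d_1=2$. The spectrum of $L$ is simple. Numerically, the smallest overlap is $\beta\approx0.34$, between the eigenvalues $1.38$ and $6.81$. So $\chi_s\approx2.9$, and $\chi_q$ lies between about $2.9$ and $7.5$.

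\head{Example 3} Consider a platoon: a path of $N\ge2$ agents with unit weights, in which only agent $N$ is pinned, with gain $d>0$. The matrix $L$ is tridiagonal and irreducible, so its spectrum is simple. Hence $\chi_s=1/\beta$ and $\chi_s\le\chi_q\le(1+\pi/2)\chi_s$. The behavior changes abruptly at $d=2$.

\head{Theorem 5} For the platoon, the following hold.
\begin{itemize}
\item[1)] If $0<d\le2$, then $\chi_s\le8$ for all $N$.
\item[2)] If $d=1$, then $\chi_s\le\frac{5\sqrt3}2\tan\frac\pi{10}\approx1.407$ for all $N$, with equality when $15$ divides $2N+1$.
\item[3)] If $d>2$ is fixed, then $\chi_s/N^{3/2}$ stays between two positive constants as $N\to\infty$.
\end{itemize}

\head{Proof} An eigenvalue $2-2\cos\theta$ with $0<\theta<\pi$ has the eigenvector $v_k=\cos((k-\frac12)\theta)$. The last row of $L$ requires $v_{N+1}=(1-d)v_N$, that is, $d\cos N\theta\cos\frac\theta2=(2-d)\sin N\theta\sin\frac\theta2$. Let
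$$\Gamma(t)=\frac1N\sum_{k=1}^N\cos((2k-1)t)=\frac{\sin2Nt}{2N\sin t}.$$
Then $\|v\|^2=\frac N2(1+\Gamma(\theta))$, and the boundary condition gives
\begin{equation}\label{Gam}
\Gamma(\theta)=\frac{d(2-d)}{2N\big((2-d)^2\sin^2\frac\theta2+d^2\cos^2\frac\theta2\big)} .
\end{equation}
We have $\Gamma\ge-1$ everywhere. Also $\Gamma(t)\ge-\frac12$ for $|t|\le\pi-\frac\pi{2N}$, since $\Gamma\ge0$ for $|t|\le\frac\pi{2N}$ and $|\sin t|\ge1/N$ on the rest of that range. For two eigenvectors with angles $\theta,\theta'\le\pi-\frac\pi{2N}$,
$$\sum_k|v_k||v_k'|\ge\sum_kv_k^2v_k'^2=\frac N4\Big(1+\Gamma(\theta)+\Gamma(\theta')+\tfrac12\Gamma(\theta+\theta')+\tfrac12\Gamma(\theta-\theta')\Big).$$
Together with $2\|v\|\|v'\|\le\|v\|^2+\|v'\|^2$, this gives
\begin{equation}\label{ov}
\frac{\sum_k|v_k||v_k'|}{\|v\|\,\|v'\|}\ge\frac{\frac14+\Gamma(\theta)+\Gamma(\theta')}{2+\Gamma(\theta)+\Gamma(\theta')} .
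\end{equation}

1) For $d\le2$, both $L$ and $4I-L$ are irreducibly diagonally dominant with positive diagonal, so all eigenvalues lie in $(0,4)$. By \eqref{Gam}, $\Gamma(\theta)\ge0$, which forces $\theta\le\pi-\frac\pi{2N}$. Now \eqref{ov} gives $\beta\ge1/8$.

2) For $d=1$, put $M=2N+1$. The angles are $\theta=a\pi/M$ with $a$ odd and $0<a<M$. Moreover $\|v\|^2=M/4$ and $|v_{N+1-l}|=f_a(l):=|\sin(\pi al/M)|$. The overlap of two unit eigenvectors is therefore $2\,\mathbf{E}f_af_b$, where $\mathbf{E}$ is the mean over $l$ modulo $M$. From
$$|\sin\pi t|=\frac2\pi-\frac4\pi\sum_{r\ge1}\frac{\cos2\pi rt}{4r^2-1}$$
we see that the discrete Fourier coefficients of $f_a$ at nonzero frequencies are nonpositive. Parseval's identity gives $\mathbf{E}f_af_b\ge\mathbf{E}f_a\,\mathbf{E}f_b$. With $M_a=M/\gcd(a,M)$, we have $\mathbf{E}f_a=M_a^{-1}\cot(\pi/(2M_a))$, which increases with $M_a$. Here $M_a\ge3$ is odd, and $M_a=3$ for at most one admissible $a$. Hence $\beta\ge2\cdot\frac13\cot\frac\pi6\cdot\frac15\cot\frac\pi{10}$. If $15$ divides $M$, then $a=M/3$ and $b=M/5$ give equality, by the Chinese remainder theorem.

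3) Let $d>2$ and let $N$ be large; constants may depend on $d$. The Rayleigh quotient of the vector with entries $(1-d)^{k-N}$ tends to $d^2/(d-1)>4$. So the largest eigenvalue is $2+2\cosh\kappa$ with $\kappa\ge\kappa_0>0$. Its unit eigenvector $\phi$ has $|\phi_k|$ proportional to $\sinh((k-\frac12)\kappa)$. Consequently
$$|\phi_{N-l}|\le e^{-\kappa_0l}|\phi_N|,\qquad\phi_N^2\ge1-e^{-2\kappa_0}.$$
By interlacing with the unpinned path, the other eigenvalues have angles $\theta\le\pi-\pi/N$, and the smallest has $\theta\le\pi/N$. By \eqref{Gam}, $\Gamma(\theta)$ is negative and $O(1/N)$. Hence $\theta>\frac\pi{2N}$ and $\|v\|^2=N/2+O(1)$. By \eqref{ov}, the overlaps among these eigenvectors are at least $1/8-O(1/N)$.

It remains to compare them with $\phi$. The identity $v_N^2+v_{N+1}^2-2v_Nv_{N+1}\cos\theta=\sin^2\theta$ and the boundary condition give
$$\frac{\sin\theta}d\le|v_N|\le\frac{\sin\theta}{d-2}.$$
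Since $\sin\theta\ge1/N$, each overlap with $\phi$ is at least $|\phi_N||v_N|/\|v\|\ge|\phi_N|/(dN^{3/2})$. For the smallest eigenvalue, $|v_{N-l}|\le|v_N|+l\theta=O((1+l)/N)$, so its overlap with $\phi$ is $O(N^{-3/2})$. \eop

\section{Conclusion}

On an undirected graph, quadratic stability of the uncertain network depends on the pinned Laplacian only through its eigenvalues. This paper has shown that the accuracy of the decoupled attenuation test depends on its eigenvectors. Over agents of arbitrary order, the worst-case loss is exactly $1/\bar\beta$ against agent-wise scalings, and is between $1/\beta$ and $(1+\pi/2)/\beta$ against the quadratic level. The exact value of $\chi_q$ for a general graph, and the worst case over agents of a fixed order, remain open.

\end{document}
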